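# A Short Proof of Asymptotic Normality for the SpotIV Partial Mean Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SpotIV method of Li and Guo estimates a causal functional by averaging a box-kernel regression on estimated indices. Its main theorem gives the convergence rate, the asymptotic normality and the order of the standard error. This paper gives a short proof under the same conditions. Given the covariates, the estimator is a weighted mean of the outcomes, and its weight vector has only polynomially many possible values. One counting lemma and a union bound then suffice. The proof widens the bandwidth range $h=n^{-\mu}$ from $\mu<1/4$ to $\mu<1/3$. The printed theorem contains three slips. We correct them and prove that each correction is necessary.

## 1 Introduction

Instrumental variables identify causal effects under unmeasured confounding, but some candidate instruments may be invalid. Li and Guo (2020) proposed SpotIV for nonlinear outcome models in this setting. Their main result, Theorem 4.1, describes the limiting behavior of the resulting partial mean estimator. Three features make the analysis difficult:

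(D1) the regressors are estimated from the same outcomes that are being smoothed;

(D2) the kernel is discontinuous, so it cannot be expanded in the estimated parameters;

(D3) the regression is three-dimensional, whereas the claimed rate is two-dimensional.

### 1.1 Existing works

Partial means with observed regressors were studied by Newey (1994) and Linton and Nielsen (1995). Mammen et al. (2012) and Lee (2018) obtained expansions with generated regressors by empirical process methods. Forzani et al. (2023) proved asymptotic normality of kernel regression after a root-$n$ consistent dimension reduction. These results on estimated regressors require smooth kernels and do not cover (D2).

The only proof of the SpotIV theorem known to us is in Appendix B of Li and Guo (2020). It compares the estimated and oracle kernel sums in the numerator and the denominator of each local average, and it expands the regression function at the estimated indices. This reduces the theorem to four lemmas containing ten estimates, whose proofs are left to a supplement. We keep their oracle weights and their leading term, but use none of their lemmas.

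Two of our ideas come from elsewhere. Writing an average of local means as a weighted sum and conditioning on the covariates is standard for matching estimators (Abadie and Imbens, 2006). Kormos et al. (2023) did this for the box kernel, using sample splitting for the estimated index. Counting the subsets of the sample that a data-dependent cell can select is the classical Vapnik–Chervonenkis argument. Lugosi and Nobel (1996) and Nobel (1996) used it to prove consistency of data-dependent histograms.

### 1.2 Our results and contributions

We work with the weight vector of the whole estimator. For (D1), this vector lies in a set of polynomial size determined by the covariates, so Hoeffding's inequality and a union bound apply. For (D2), estimating the indices changes a kernel window only within a thin shell around its boundary. For (D3), the oracle weights sum to $n$, are $O(h^{-2})$, and have $O(nh^2)$ nonzero entries. These three facts determine the order of the variance.

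The proof needs no moment calculation for the weights, no Taylor expansion at an estimated point, and no chaining or sample splitting. Its outside inputs are the Bernstein, Hoeffding and Berry–Esseen inequalities and Sauer's lemma, each stated where it is used. It also gives a wider bandwidth range and a sub-Gaussian deviation bound.

### 1.3 Organization of the rest of the paper

Section 2 recalls the model, and Section 3 rewrites the estimator. Section 4 states the results and compares them with the printed theorem. Appendices A and B contain the complete proof. Appendix C shows that the corrections are necessary.

## 2 Nonlinear outcome model and causal estimand

Subject $i$ has an outcome $y_i$, an exposure $d_i\in\mathbb R$, and a vector $w_i\in\mathbb R^p$ of candidate instruments and covariates. Write $d_i=w_i^\top\gamma+v_i$ with $\mathbb E[w_iv_i]=0$.

In the model of Li and Guo (2020), the potential outcome at exposure $d$ has conditional mean $q(d\beta+w_i^\top\kappa,u_i)$. The law of the confounder $u_i$ given $(w_i,v_i)$ depends only on $(w_i^\top\eta,v_i)$, with $\eta\in\mathbb R^p$ in their theorem. This gives
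$$
\mathbb E[y_i\mid d_i,w_i]=g(t_i),\qquad t_i=\big((d_i,w_i^\top)B,\ v_i\big)^\top\in\mathbb R^3, \tag{1}
$$
where $B=\begin{pmatrix}\beta&0\\ \kappa&\eta\end{pmatrix}T$ for an invertible $2\times2$ matrix $T$. At a fixed point $(d,w)$, the estimand is
$$
\phi^*=\phi^*(d,w)=\mathbb E[g(s_i)],\qquad s_i=s(v_i),\qquad s(v)=\big((d,w^\top)B,\ v\big)^\top. \tag{2}
$$
Only (1) and (2) are used below, so $B$ may be any $(p+1)\times 2$ matrix for which they hold.

The distribution of the data does not depend on $n$, and $n$ is taken sufficiently large throughout. The positive constants $c,C$ may change from line to line. They do not depend on $n$, the indices $i,j$, or the variables $v,\tau$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if $x\lesssim y\lesssim x$.

## 3 Methodology: SpotIV as a weighted mean

Let $\hat\gamma$ be the least squares estimator of $\gamma$, let $\hat v_i=d_i-w_i^\top\hat\gamma$, and let $\hat B$ be an estimator of $B$. Define $\hat t_i$ and $\hat s_i$ by substituting $(\hat B,\hat v_i)$ for $(B,v_i)$. With $K_H(s,t)=h^{-3}\mathbf 1(\|s-t\|_\infty\le h/2)$ and $0/0=0$, the SpotIV estimator is
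$$
\hat\phi=\hat\phi(d,w)=\frac1n\sum_{i=1}^n\frac{\sum_j y_jK_H(\hat s_i,\hat t_j)}{\sum_jK_H(\hat s_i,\hat t_j)}.
$$
Define the oracle and estimated windows
$$
I_i=\{j:\|t_j-s_i\|_\infty\le h/2\},\qquad \hat I_i=\{j:\|\hat t_j-\hat s_i\|_\infty\le h/2\},
$$
and the weights
$$
a_j=\sum_{i=1}^n\frac{\mathbf 1(j\in I_i)}{|I_i|},\qquad \hat a_j=\sum_{i=1}^n\frac{\mathbf 1(j\in\hat I_i)}{|\hat I_i|}.
$$
Then $\hat\phi=n^{-1}\sum_j\hat a_jy_j$, and $a_j$ is exactly the weight in the theorem of Li and Guo.

For $A\in\mathbb R^{(p+1)\times2}$, put $J(A)=\{j:\|(d_j-d,\,w_j^\top-w^\top)A\|_\infty\le h/2\}$. Then $I_i\subset J(B)$ and
$$
\hat I_i=J(\hat B)\cap\{j:|\hat v_j-\hat v_i|\le h/2\}. \tag{3}
$$
The residuals $\hat v_i$ are functions of the design $X=\{(d_i,w_i)\}_{i\le n}$. Hence the outcomes affect $\hat a$ only through the single set $J(\hat B)$.

## 4 Theoretical justifications

### 4.1 Accuracy of the estimated windows

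The conditions below are Condition 4.1, inequality (28) and Condition 4.3 of Li and Guo (2020), in that order. Let $\mathcal N_r(s)=\{t\in\mathbb R^3:\|t-s\|_\infty\le r\}$.

**Condition 4.1** (Data). The triples $(y_i,d_i,w_i)$ are i.i.d. and satisfy (1), with $y_i\in\{0,1\}$. The coordinates of $(d_i,w_i)$ are sub-Gaussian, and $\mathbb E[w_iw_i^\top]$ is positive definite.

**Condition 4.2** (Initial estimator). There are constants $c_1,c_2>0$ and an event $E_1$ with $\mathbb P(E_1^c)\to0$ such that, for $x>0$,
$$
\mathbb P\big(\|\hat B-B\|_2\ge c_1\sqrt{x/n}\big)\le e^{-c_2x}+\mathbb P(E_1^c).
$$

The norm is read as infinite if $\hat B$ does not have two columns. The estimator $\hat B$ may depend on all the data in any way. As in the original theorem, its accuracy is a hypothesis, and we make no claim about a particular construction.

**Condition 4.3** (Smoothness). For some constants $c_0,C_0>0$, the following hold almost surely for all $i\le n$.

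(a) The vector $t_i$ has a density $f_t$ with convex support $\mathcal T$. It satisfies $c_0\le f_t(s_i)\le C_0$, and $\|\nabla f_t\|_\infty\le C_0$ on $\mathcal N_h(s_i)\cap\mathcal T$. The variable $v_i$ has a bounded density with convex support $\mathcal T_v$.

(b) The function $g$ is twice differentiable, and $c_0\le g(s_i)\le1-c_0$. On $\mathcal N_h(s_i)\cap\mathcal T$, the norm of its gradient and the absolute eigenvalues of its Hessian are at most $C_0$.

(c) The support $\mathcal T$ contains $\mathcal R=\{s(v)+(\Delta_1,\Delta_2,0)^\top: v\in\mathcal T_v,\ |\Delta_1|,|\Delta_2|\le h\}$.

Li and Guo phrase (b) in terms of the largest eigenvalue. We read this in absolute value, as their proof does. Define
$$
\rho=\frac{\log n}{\sqrt{nh^3}},\qquad Q(v)=\mathcal N_{h/2}(s(v)),\qquad m(v)=\mathbb E[g(t_1)\mid t_1\in Q(v)],
$$
and $L_i=\{j:|v_j-v_i|\le h\}$. For $h=n^{-\mu}$ with $\mu<1/3$, the number $\rho$ tends to zero at a polynomial rate.

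**Lemma 4.1.** *Assume Conditions 4.1–4.3, and let $h=n^{-\mu}$ with $0<\mu<1/3$. There is an event $\mathcal A_1$, determined by $X$, with $\mathbb P(\mathcal A_1^c)\le 1/n$, on which for all $i$*
$$
|I_i|\gtrsim nh^3,\qquad |L_i|\lesssim nh,\qquad |J(B)|\lesssim nh^2, \tag{4}
$$
$$
\Big|\sum_{j\in I_i}\{g(t_j)-m(v_i)\}\Big|\lesssim\rho nh^4,\qquad\Big|\frac1n\sum_{j=1}^nm(v_j)-\mathbb E[m(v_1)]\Big|\le\rho h. \tag{5}
$$
*There is an event $\mathcal A_2\subset\mathcal A_1$ with $\mathbb P(\mathcal A_2^c)\le n^{-c}+\mathbb P(E_1^c)$, on which $\hat B$ has two columns and for all $i$*
$$
|I_i\triangle\hat I_i|\lesssim\rho nh^3,\qquad t_j\in\mathcal N_h(s_i)\ \text{ for every } j\in\hat I_i. \tag{6}
$$

Thus each estimated window differs from the oracle window by a fraction $O(\rho)$ of its points.

### 4.2 Asymptotic normality

Let $\epsilon_j=y_j-g(t_j)$ and $\mathrm V=\sum_ja_j^2g(t_j)\{1-g(t_j)\}$. Define the nonrandom bias $b_n=\mathbb E[m(v_1)]-\phi^*$.

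**Theorem 4.1.** *Assume Conditions 4.1–4.3, and let $h=n^{-\mu}$ with $0<\mu<1/3$. Then $|b_n|\le Ch^2$ and, with probability at least $1-n^{-c}-\mathbb P(E_1^c)$,*
$$
\Big|\hat\phi-\phi^*-b_n-\frac1n\sum_{j=1}^na_j\epsilon_j\Big|\le\frac{n^{-c}}{\sqrt{nh^2}}. \tag{7}
$$
*Moreover, the following hold.*

*(a) For every $\tau\ge1$, with probability at least $1-2e^{-2\tau^2}-n^{-c}-\mathbb P(E_1^c)$,*
$$
|\hat\phi-\phi^*|\le C\Big(\frac{\tau}{\sqrt{nh^2}}+h^2\Big).
$$
*If $\mu<1/6$, the bound with $\tau=1$ holds with probability at least $1-n^{-c}-\mathbb P(E_1^c)$.*

*(b) We have*
$$
\frac n{\sqrt{\mathrm V}}(\hat\phi-\phi^*-b_n)\overset d\to N(0,1).
$$
*If $\mu>1/6$, the same holds with $b_n$ omitted.*

*(c) With probability at least $1-1/n$, $\ c/\sqrt{nh^2}\le\sqrt{\mathrm V}/n\le C/\sqrt{nh^2}$.*

Parts (a)–(c) are the three assertions of Theorem 4.1 of Li and Guo (2020), on a wider bandwidth range. Their printed statement differs in three places, and in each the surrounding text supports the version above.

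First, it asserts the error bound with $\tau=1$ and probability tending to one for all $\mu<1/4$. Their proof ends with a free parameter $\tau$ and an additional failure probability $\tau^{-2}$. Part (a) improves this to $2e^{-2\tau^2}$.

Second, it asserts normality without $b_n$ for $\mu<1/6$. Their discussion explains the requirement as $(nh^2)^{-1/2}\gg h^2$, which means $\mu>1/6$.

Third, its definition of $\mathrm V$ carries an extra square root, which is absent from the normalization in their proof.

The next result shows that these corrections give up no valid claim.

**Proposition 4.1.** *Under the conditions of Theorem 4.1, the following hold.*

*(i) If $\mu\ge1/6$, then $\liminf_n\mathbb P\big(|\hat\phi-\phi^*|>K\{(nh^2)^{-1/2}+h^2\}\big)>0$ for every constant $K$.*

*(ii) There is a model in which $n(\hat\phi-\phi^*)/\sqrt{\mathrm V}$ does not converge to $N(0,1)$ for any $\mu\le1/6$.*

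*(iii) Part (c) is false if $\mathrm V$ is replaced by $\sqrt{\mathrm V}$.*

The expansion (7) also covers the contrast $\phi^*(d,w)-\phi^*(d',w)$, which is the conditional average treatment effect when $v_i$ and $w_i$ are independent. Primes denote quantities computed at $(d',w)$.

**Corollary 4.1.** *Assume the conditions of Theorem 4.1 at both $(d,w)$ and $(d',w)$. Let $1/6<\mu<1/3$ and $|d-d'|\max\{|B_{11}|,|B_{12}|\}\ge h$. Put $\mathrm V_{\rm CATE}=\sum_j(a_j-a_j')^2g(t_j)\{1-g(t_j)\}$. Then*
$$
\frac n{\sqrt{\mathrm V_{\rm CATE}}}\big\{\hat\phi(d,w)-\hat\phi(d',w)-\phi^*(d,w)+\phi^*(d',w)\big\}\overset d\to N(0,1),
$$
*and $\sqrt{\mathrm V_{\rm CATE}}/n\asymp(nh^2)^{-1/2}$ with probability at least $1-2/n$.*

## Appendix A. Proof of Lemma 4.1

**Consequences of smoothness.** The values of $v_i$ at which Condition 4.3 holds have probability one, so they are dense in the interval $\mathcal T_v$. The derivative bounds therefore hold on the whole convex set $\mathcal R$. By the mean value theorem,
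$$
c\le f_t\le C\quad\text{and}\quad c\le g\le1-c\qquad\text{on }\mathcal R. \tag{8}
$$
Integrating $f_t\ge c$ over $\mathcal R$ for one fixed $n$ shows that $\mathcal T_v$ has finite length. Hence $\mathbb P(t_1\in\mathcal R)\lesssim h^2$.

For $v\in\mathcal T_v$, we have $\mathcal N_h(s(v))\cap\mathcal T\subset\mathcal R$, and at least half of the cube $Q(v)$ lies in $\mathcal R$. Since $g$ is Lipschitz on $\mathcal R$, it follows that
$$
\mathbb P\{t_1\in Q(v)\}\asymp h^3,\qquad |g(t)-m(v)|\le Ch\ \text{ for } t\in\mathcal N_h(s(v))\cap\mathcal T. \tag{9}
$$
The shell
$$
S(v)=\big\{t:\ h/2-\rho h\le\|t-s(v)\|_\infty\le h/2+\rho h\big\}
$$
lies in $\mathcal N_h(s(v))$ and has volume $O(\rho h^3)$. Thus $\mathbb P\{t_1\in S(v)\}\lesssim\rho h^3$.

**The event $\mathcal A_1$.** Bernstein's inequality (Boucheron et al., 2013, Chapter 2) concerns independent centered variables bounded by $M$ in absolute value, with total variance at most $\sigma^2$. It states that their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2\sigma^2+2Mx/3)\}$.

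Consider at most $n$ independent variables with $|\xi_j|\le1$ and $\mathbb P(\xi_j\ne0)\le\pi$, where $n\pi\ge(\log n)^2$. Taking $M=2$ and $\sigma^2=n\pi$ gives
$$
\mathbb P\Big(\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|>\sqrt{n\pi}\,\log n\Big)\le2e^{-(\log n)^2/4}. \tag{10}
$$
Apply (10) to each row of the table. In the first four rows, condition on $v_i$ and sum over $j\neq i$. Restoring the term $j=i$ changes the sum by at most one.

| $\xi_j$ | $\pi$ | Conclusion for $\sum_j\xi_j$ |
|---|---|---|
| $\mathbf 1\{t_j\in Q(v_i)\}$ | $Ch^3$ | $\gtrsim nh^3$ |
| $\mathbf 1\{t_j\in Q(v_i)\}\{g(t_j)-m(v_i)\}/(Ch)$ | $Ch^3$ | $O(\rho nh^3)$ |
| $\mathbf 1\{t_j\in S(v_i)\}$ | $C\rho h^3$ | $O(\rho nh^3)$ |
| $\mathbf 1\{j\in L_i\}$ | $Ch$ | $O(nh)$ |
| $\mathbf 1\{t_j\in\mathcal R\}$ | $Ch^2$ | $O(nh^2)$ |
| $m(v_j)$ | $1$ | within $\sqrt n\log n$ of its mean |

In every row, $n\pi$ exceeds a positive power of $n$, so the deviation in (10) is $o(n\pi)$. The second row has mean zero by the definition of $m$, and its deviation is of order $\sqrt{nh^3}\log n=\rho nh^3$.

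Let $\mathcal A_1$ be the event that all $4n+2$ conclusions hold. A union bound gives $\mathbb P(\mathcal A_1^c)\le1/n$. Since $j\in J(B)$ implies $t_j\in\mathcal R$, and $\rho h=\log n/\sqrt{nh}$, we obtain (4) and (5).

**The event $\mathcal A_2$.** We have $\hat\gamma-\gamma=(n^{-1}\sum_jw_jw_j^\top)^{-1}n^{-1}\sum_jw_jv_j$. Chebyshev's inequality for the two averages gives $\|\hat\gamma-\gamma\|_2\lesssim(nh)^{-1/2}$ with probability $1-O(h)$. Condition 4.2 with $x=\log n$ gives $\|\hat B-B\|_2\le(nh)^{-1/2}$ with probability at least $1-n^{-c_2}-\mathbb P(E_1^c)$. Sub-Gaussianity gives $\max_j\|(d_j,w_j^\top)\|_2\lesssim\sqrt{\log n}$ with probability at least $1-1/n$.

Let $\mathcal A_2$ be the intersection of these three events with $\mathcal A_1$. On $\mathcal A_2$,
$$
\max_{i,j}\big(\|\hat t_j-t_j\|_\infty+\|\hat s_i-s_i\|_\infty\big)\le C\sqrt{\frac{\log n}{nh}}\le\rho h.
$$
Hence $j\in I_i\triangle\hat I_i$ forces $t_j\in S(v_i)\subset\mathcal N_h(s_i)$. The third row of the table now gives (6). ∎

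## Appendix B. Proof of Theorem 4.1

Since $\hat\phi=n^{-1}\sum_j\hat a_j\{\epsilon_j+g(t_j)\}$,
$$
\hat\phi-\phi^*-b_n=\underbrace{\frac1na^\top\epsilon}_{T_1}+\underbrace{\frac1n(\hat a-a)^\top\epsilon}_{T_2}+\underbrace{\frac1n\sum_j\hat a_jg(t_j)-\mathbb E[m(v_1)]}_{T_3}.
$$
Given $X$, the $\epsilon_j$ are independent and centered, and each lies in an interval of length one. For any $\alpha\in\mathbb R^n$ determined by $X$, Hoeffding's inequality (Boucheron et al., 2013, Chapter 2) states that
$$
\mathbb P\big(|\alpha^\top\epsilon|>\tau\|\alpha\|_2\mid X\big)\le2e^{-2\tau^2}. \tag{11}
$$

**Control of $T_1$.** Work on $\mathcal A_1$. Since $j\in I_i$ implies $i\in L_j$, (4) gives
$$
0\le a_j\le\frac{|L_j|}{\min_i|I_i|}\lesssim h^{-2}. \tag{12}
$$
The weights sum to $n$ and vanish outside $J(B)$. By the Cauchy–Schwarz inequality, (4) and (12),
$$
\frac n{h^2}\lesssim\frac{n^2}{|J(B)|}\le\|a\|_2^2\le n\|a\|_\infty\lesssim\frac n{h^2}. \tag{13}
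$$
As $t_j\in\mathcal R$ for $j\in J(B)$, (8) gives $\mathrm V\asymp\|a\|_2^2$. This proves (c).

The Berry–Esseen inequality (Feller, 1971, Section XVI.5) concerns independent centered variables $\zeta_j$ with total variance $\sigma^2$. It bounds the Kolmogorov distance between the law of $\sum_j\zeta_j/\sigma$ and $N(0,1)$ by $C\sigma^{-3}\sum_j\mathbb E|\zeta_j|^3$. Apply it given $X$, with $\zeta_j=a_j\epsilon_j$ and $\sigma^2=\mathrm V$. On $\mathcal A_1$, the bound is at most $C\|a\|_\infty/\sqrt{\mathrm V}\lesssim(nh^2)^{-1/2}$. Averaging over $X$ yields
$$
nT_1/\sqrt{\mathrm V}\overset d\to N(0,1). \tag{14}
$$

**Control of $T_2$.** On $\mathcal A_2$, (4) and (6) show that $|\hat I_i|\gtrsim nh^3$ and that $j\in\hat I_i$ implies $i\in L_j$. Thus $\|\hat a\|_\infty\lesssim h^{-2}$, as in (12). For each $i$, the triangle inequality gives
$$
\sum_j\Big|\frac{\mathbf 1(j\in\hat I_i)}{|\hat I_i|}-\frac{\mathbf 1(j\in I_i)}{|I_i|}\Big|\le\frac{|I_i\triangle\hat I_i|+\big||I_i|-|\hat I_i|\big|}{|I_i|}\lesssim\rho.
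$$
Summing over $i$ gives $\|\hat a-a\|_1\lesssim\rho n$. Hence, on $\mathcal A_2$,
$$
\|\hat a-a\|_2^2\le\|\hat a-a\|_1\|\hat a-a\|_\infty\lesssim\rho n/h^2. \tag{15}
$$

Half-spaces in $\mathbb R^{p+1}$ have Vapnik–Chervonenkis dimension $p+2$. By Sauer's lemma, they select at most $(n+1)^{p+2}$ subsets of any $n$ points (Devroye et al., 1996, Chapter 13). Every $J(A)$ is an intersection of four such subsets. By (3), whenever $\hat B$ has two columns, $\hat a-a$ belongs to a set of at most $(n+1)^{4(p+2)}$ vectors that is determined by $X$.

Apply (11) with $\tau=\log n$ to each of these vectors. The total failure probability is at most $2(n+1)^{4(p+2)}e^{-2(\log n)^2}\le1/n$. So on $\mathcal A_2$, outside an event of probability at most $1/n$, (15) gives
$$
|T_2|\le\frac{\log n}n\|\hat a-a\|_2\lesssim\frac{\sqrt\rho\,\log n}{\sqrt{nh^2}}. \tag{16}
$$

**Control of $T_3$.** On $\mathcal A_2$, (5), (6) and (9) give, for every $i$,
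$$
\Big|\frac1{|\hat I_i|}\sum_{j\in\hat I_i}g(t_j)-m(v_i)\Big|\le\frac{\big|\sum_{j\in I_i}\{g(t_j)-m(v_i)\}\big|+Ch\,|I_i\triangle\hat I_i|}{|\hat I_i|}\lesssim\rho h.
$$
Average over $i$ and use the second bound in (5) to obtain
$$
|T_3|\lesssim\rho h=\frac{\sqrt h\,\log n}{\sqrt{nh^2}}. \tag{17}
$$
Both $\rho$ and $h$ decay polynomially, so (16) and (17) prove (7).

**Control of $b_n$.** By (2), $b_n=\mathbb E[m(v_1)-g(s(v_1))]$. Suppose first that $v\in\mathcal T_v$ is at distance at least $h$ from both endpoints, and write $s=s(v)$. Then $Q(v)\subset\mathcal R$. For $\|z\|_\infty\le h/2$, Taylor's theorem gives
$$
\{g(s+z)-g(s)\}f_t(s+z)=f_t(s)\nabla g(s)^\top z+O(h^2).
$$
The linear term integrates to zero over the cube. Dividing the integral by $\mathbb P\{t_1\in Q(v)\}\asymp h^3$ gives $|m(v)-g(s)|\lesssim h^2$.

The remaining values of $v$ have probability $O(h)$, and for them $|m(v)-g(s(v))|\lesssim h$ by (9). Hence $|b_n|\lesssim h^2$.

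**Conclusion.** The first claim in (a) follows from (7), (13) and (11) with $\alpha=a$. For $\mu<1/6$, taking $\tau=\sqrt{nh^6}$ gives the second claim. The first claim in (b) follows from (7), (14) and (c). For $\mu>1/6$, we have $n|b_n|/\sqrt{\mathrm V}\lesssim\sqrt{nh^6}\to0$ on $\mathcal A_1$, so $b_n$ may be omitted. ∎

### B.1 Proof of Corollary 4.1

The squares of side $h$ centered at $(d,w^\top)B$ and $(d',w^\top)B$ have disjoint interiors. Hence $a$ and $a'$ almost surely have disjoint supports, and $\mathrm V_{\rm CATE}=\mathrm V+\mathrm V'$. Part (c) gives the order of this sum.

On $\mathcal A_1\cap\mathcal A_1'$ we have $\|a-a'\|_\infty\lesssim h^{-2}$, so the proof of (14) applies to $a-a'$. Subtract the two expansions (7) and use $\sqrt{nh^6}\to0$. ∎

## Appendix C. Proof of Proposition 4.1

(i) Here $h^2\le(nh^2)^{-1/2}$. On $\mathcal A_1$, we therefore have $K\{(nh^2)^{-1/2}+h^2\}+|b_n|\le K'\sqrt{\mathrm V}/n$ for a constant $K'$. By Theorem 4.1(b), the lower limit is at least $\mathbb P(|Z|>K')>0$, where $Z\sim N(0,1)$.

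(ii) Take three instruments $w_i\sim N(0,\mathrm I_3)$, together with $v_i\sim U[-1,1]$ and $e_i\sim N(0,1)$, all independent. Set
$$
\gamma=(1,1,1)^\top,\quad\beta=1,\quad\kappa=0,\quad\eta=(0,0,1)^\top,\quad u_i=w_i^\top\eta+v_i+e_i.
$$
Let $q(x,u)=\frac12+\frac14\sin^2x$, $T=\mathrm I_2$, $\hat B=B$ and $(d,w)=(0,0)$. Two of the three instruments are valid, so the majority rule of Li and Guo holds as well.

The vector $t_i=(d_i,w_{i3},v_i)^\top$ has density proportional to $\exp\{-(x_1-x_2-x_3)^2/4-x_2^2/2\}$ on $\mathbb R^2\times[-1,1]$. Also $g(x)=\frac12+\frac14\sin^2x_1$. Thus Conditions 4.1–4.3 hold, and $\phi^*=1/2$.

We have $g\ge1/2$ everywhere, and $g-1/2\gtrsim h^2$ on the half of $Q(v)\cap\mathcal R$ where $|x_1|\ge h/4$. By (8), $b_n\gtrsim h^2$. For $\mu\le1/6$, it follows that $nb_n/\sqrt{\mathrm V}\ge c\sqrt{nh^6}\ge c$ on $\mathcal A_1$. Theorem 4.1(b) then gives
$$
\limsup_n\mathbb P(\hat\phi-\phi^*\le0)\le\mathbb P(Z\le-c)<1/2.
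$$

(iii) On $\mathcal A_1$, $\mathrm V^{1/4}/n\asymp n^{-3/4}h^{-1/2}=o\{(nh^2)^{-1/2}\}$. ∎
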